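# The Rank of the Schur Complement Correction in Second-Order Cone Programming: Bounds for Deterministic Black-Box Methods

Claude

*Autonomous unpublished manuscript*

**Key words.** Second-order cone programming, the Q method, Schur complement, low rank correction, oracle lower bound

**Abstract**

On a second order cone program with $r$ cones, the Q method of Xia and Alizadeh solves systems with matrix $A(F+L)A^\top$, where $F$ is diagonal and $L$ has rank at most $2r$. Rank $r$ is known to suffice for an $O(\sqrt r\log(r/\epsilon))$ iteration bound. We show that almost none of this remaining rank can be removed. We consider deterministic methods that access $A$ only through products and such solves, with any positive definite $F+L$. If $\operatorname{rank}L\le k$, they need at least $(r-k-1)/4$ of these operations to minimize a sum of $r$ Euclidean norms in $\mathbb R^d$ to relative accuracy $1/(dr^4)$, for every $d\ge2$. If $F$ and $L$ must both be positive semidefinite, the critical rank is $(d-1)r$. The first bound holds for a larger class of weight matrices, for which it is tight up to a constant factor when $d$ is fixed and $k\le r-\sqrt r\log r$.

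## 1 Introduction

Most of the work in an interior point method for second order cone programming (SOCP) goes into systems with the Schur complement. For linear programs this matrix is $AFA^\top$ with $F$ diagonal, so a single sparsity pattern serves for the whole run. For SOCP each cone adds a correction. Xia and Alizadeh [15, §4.3] observe that in their Q method the correction has rank at most two per cone, and that for traditional methods on $r$ cones its total rank is $r$, $2r$ or $3r$. See [1, 6, 7] for ways of factoring such matrices, and [4] for a recent method with the same structure.

In this paper we ask whether some other method could work with a smaller rank. We allow every deterministic method that learns about $A$ only by multiplying with $A$ or $A^\top$ and by solving with $AWA^\top$, for positive definite matrices $W$ of its choice. Each such operation is a *call*. All other computation is free and exact. The problems we use are sums of $r$ Euclidean norms in $\mathbb R^d$, the class that contains the Steiner tree problems of [15, §4.2].

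For every $d\ge2$ and relative accuracy $\epsilon\le1/(dr^4)$ we prove the following worst-case bounds.

1. If $W$ is always diagonal plus rank $k$, then at least $(r-k-1)/4$ calls are needed. The correction may mix different cones and may change at every call.
2. If the diagonal part and the correction are both positive semidefinite, then at least $\frac{(d-1)r-k}{4d}-\frac12$ calls are needed.
3. The first bound uses only that one off-diagonal submatrix of $W$ has rank at most $k$. Under this weaker restriction, with $k\le r$, it suffices to make $d(r-k)+O(\sqrt r\log(r/\epsilon))$ calls. With diagonal plus rank $k$ it suffices to make $O(d\sqrt{r(r-k+1)}\log(r/\epsilon))$ calls.

Thus for planar norms and $\epsilon=1/(2r^4)$, rank $r$ gives $O(\sqrt r\log r)$ calls. Rank $0.99r$ requires order $r$ calls, which is the cost of reading the entire matrix.

The closest earlier work is by Chin, Mądry, Miller and Peng [3]. They minimize sums of norms with $\tilde O(r^{1/3}\epsilon^{-8/3})$ solves that have one scalar weight per norm. For high accuracy they use an interior point method, as do Xue and Ye [16], and remove the correction by the Sherman–Morrison–Woodbury formula at a cost of order $r$ solves per iteration. These are upper bounds. Lower bounds for linear equations and regression are known when only matrix–vector products are allowed [2, 5, 11, 14]. They do not apply here, since one solve finishes those problems. We know of no earlier published lower bound in terms of the rank of the correction.

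Our proof uses the resisting oracle of Nemirovsky [11] and the chain structure of the classical hard quadratic [12, §2.1]. The new step is a way to lengthen the chain after a weighted solve.

The model is set up in §2 and the lower bounds are proved in §3. In §4 we give methods that use a smaller rank. The standard path-following estimates they rely on are collected in Appendix A.

### Notation

Throughout, $r\ge2$, $d\ge2$ and $0<\epsilon\le1$. A vector $z\in\mathbb R^{dr}$ is a stack $(z_1;\dots;z_r)$ of blocks $z_i\in\mathbb R^d$. We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\|z\|_W^2=z^\top Wz$. A block diagonal matrix is written $\operatorname{Diag}(\cdot,\dots,\cdot)$. Positive definite and semidefinite matrices are symmetric. The second order cone is $\mathcal Q_{d+1}=\{(\tau;z):\tau\ge\|z\|\}$.

## 2 Foundations

### 2.1 Sums of norms

Let $B=(B_1,\dots,B_r)$ be an $m\times dr$ matrix of full row rank and let $c\in\mathbb R^{dr}$. We consider
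$$
\Phi^*=\min_{y\in\mathbb R^m}\Phi(y),\qquad \Phi(y)=\sum_{i=1}^r\|z_i\|,\qquad z=c-B^\top y. \tag{1}
$$
In the dual standard form of SOCP this reads
$$
\max\ -\sum_i\tau_i\qquad\text{s.t.}\qquad(\tau_i;\,c_i-B_i^\top y)\in\mathcal Q_{d+1},\quad i=1,\dots,r. \tag{2}
$$
If the $r$ leading coordinates of the cones are listed first, the constraint matrix of (2) is $A=\operatorname{Diag}(-I,B)$.

### 2.2 Calls and classes of weights

**Definition 1** Let $\mathcal W$ be a nonempty set of positive definite $dr\times dr$ matrices. A *$\mathcal W$-method* is a deterministic procedure that is given $r,d,m,c,\epsilon$ and accesses $B$ through calls of three kinds:

- (a) for $g\in\mathbb R^{dr}$, obtain $Bg$;
- (b) for $w\in\mathbb R^m$, obtain $B^\top w$;
- (c) for $W\in\mathcal W$, $g\in\mathbb R^{dr}$ and $w\in\mathbb R^m$, obtain $y$ and $B^\top y$, where $BWB^\top y=Bg+w$.

It must return a point $y$ with $\Phi(y)\le(1+\epsilon)\Phi^*$, together with the number $\Phi(y)$. For given $r,d,\epsilon$, let $N(\mathcal W)$ be the least worst-case number of calls of such a method.

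Returning $\Phi(y)$ costs at most one extra call. Since $m$ calls of kind (b) reveal $B$, we always have
$$
N(\mathcal W)\le dr. \tag{3}
$$

We study three classes of positive definite matrices.

- $\mathcal D_k$ consists of those of the form $F+L$ with $F$ diagonal and $\operatorname{rank}L\le k$. No sign is imposed on $F$ or $L$.
- $\mathcal P_k$ consists of those of the same form with $F\succeq0$ and $L\succeq0$.
- $\mathcal S_k$ consists of those $W$ for which the coordinates can be partitioned into sets $S$ and $S'$, each meeting every block, so that the submatrix $W[S',S]$ has rank at most $k$. The partition may depend on $W$.

Clearly $\mathcal P_k\subseteq\mathcal D_k\subseteq\mathcal S_k$. The last class is much larger than the others. For example, when $d=2$ it allows an arbitrary dense coupling among the first coordinates of the blocks, and another among the second coordinates.

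The next lemma shows that a lower bound in this model also applies to methods that work with the standard form (2).

**Lemma 2.1** *A product with $A$ or $A^\top$ takes one call. For positive definite $\widehat W$, a solve with $A\widehat WA^\top$ takes one call of kind (c). If $\widehat W=F+L$ with $F$ diagonal and $\operatorname{rank}L\le k$, the weight matrix of this call is in $\mathcal D_k$. If also $F,L\succeq0$, it is in $\mathcal P_k$.*

**Proof:** The claim about products is clear. Use the index $0$ for the leading coordinates and $1$ for the others, and put
$$
W=\widehat W_{11}-\widehat W_{10}\widehat W_{00}^{-1}\widehat W_{01}\succ0 .
$$
The system $A\widehat WA^\top(\tau;y)=(w_0;w)$ is equivalent to
$$
BWB^\top y=B\widehat W_{10}\widehat W_{00}^{-1}w_0+w,\qquad \tau=\widehat W_{00}^{-1}(w_0+\widehat W_{01}B^\top y).
$$
The columns of $W-F_{11}=L_{11}-L_{10}\widehat W_{00}^{-1}L_{01}$ lie in the column space of $(L_{10},L_{11})$, which has dimension at most $k$. If $F,L\succeq0$, then $z^\top Wz=\min_\tau\|(\tau;z)\|^2_{\widehat W}\ge z^\top F_{11}z$, so $W-F_{11}\succeq0$. ∎

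Conversely, a call of kind (c) amounts to two products and one solve in the standard form, with $\widehat W=\operatorname{Diag}(I,W)$.

### 2.3 The Schur complement of the Q method

In the Q method the primal and dual vectors of a block share a Jordan frame $\frac12(1;\pm q)$, with $\|q\|=1$. Their eigenvalues are $\lambda_1>\lambda_2>0$ and $\omega_2>\omega_1>0$. The Schur complement is $A\widehat WA^\top$ with $\widehat W$ block diagonal [15, §3.2]. The block has eigenvalue $\lambda_1/\omega_1$ on $(1;q)$, eigenvalue $\lambda_2/\omega_2$ on $(1;-q)$, and eigenvalue $(\lambda_1-\lambda_2)/(\omega_2-\omega_1)$ on their orthogonal complement. An iteration therefore consists of a bounded number of calls with weights in $\mathcal D_{2r}$.

In [15, §4.3] the block is said to be a positive diagonal matrix plus a positive semidefinite matrix of rank two. The assertion about signs does not hold in general. Take $\lambda_1\omega_1=\lambda_2\omega_2=\mu$, $q=\mathbf 1/\sqrt d$ and $\lambda_1>2d\lambda_2$, and suppose the block is $F+L$ with $F$ diagonal and $F,L\succeq0$. Testing on $(1;-q)$ shows that every entry of $F$ is at most $2d\lambda_2^2/\mu<\lambda_1\lambda_2/\mu$. Hence $L$ is positive definite on the orthogonal complement of $(1;-q)$ and has rank at least $d$. Theorem 3.2 will show that the obstruction is not special to the Q method.

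## 3 Description of the Lower Bound

Call a vector of $\mathbb R^{dr}$ *radial* if each of its blocks is a multiple of $\mathbf 1$, and *tangential* if each of its blocks is orthogonal to $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto the tangential vectors.

Near a positive multiple of $\mathbf 1$, the sum of norms is linear in radial directions and curved in tangential ones. We will hide a long, almost radial step that removes the tangential part of $c$. The step is assembled from radial vectors, each cut into two pieces that are orthogonal for the current weight matrix. A call reveals the first piece and is unaffected by the second.

### 3.1 Splitting a radial vector

**Definition 2** A positive definite matrix $W$ is *$n$-splittable* if every system of at most $n$ homogeneous linear equations in $(f,h)\in\mathbb R^{dr}\times\mathbb R^{dr}$ has a solution with
$$
h^\top Wf=0,\qquad f+h\ \text{radial},\qquad\|\Pi f\|=1,\qquad\|f+h\|^2\le4d. \tag{4}
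$$

**Lemma 3.1** *If $0\le n\le r-k-1$, then every $W\in\mathcal S_k$ is $n$-splittable.*

**Proof:** Take the partition $S,S'$ belonging to $W$. For a radial vector $s$, let $f$ agree with $s$ on $S$ and vanish on $S'$, and let $h=s-f$. Radial vectors form a space of dimension $r$. The condition $W[S',S]\,s_S=0$ imposes at most $k$ independent equations on $s$, and the given system imposes at most $n$. So there is a solution $s\ne0$, and it satisfies $h^\top Wf=0$.

If $S$ contains $a$ of the coordinates of block $i$, then $1\le a\le d-1$ and
$$
\|(\Pi f)_i\|^2=\frac{a(d-a)}{d^2}\|s_i\|^2\ge\frac{\|s_i\|^2}{2d}.
$$
Scaling $s$ so that $\|\Pi f\|=1$ gives $\|f+h\|^2\le2d$. ∎

**Lemma 3.2** *If $0\le n\le\frac{(d-1)r-k}{d}-1$, then every $W\in\mathcal P_k$ is $n$-splittable.*

**Proof:** Write $W=F+L$ as in the definition of $\mathcal P_k$. Call *heavy* the $n+1$ blocks on which $F$ has the largest trace, breaking ties arbitrarily. Let $\theta$ be the smallest of these traces.

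Choose a radial $s\ne0$, supported on the heavy blocks, such that $(s,s)$ solves the given system. Choose a tangential unit vector $p$, supported on the other blocks, such that $Lp=0$ and $(p,-p)$ solves the system. The second choice is possible because the hypothesis gives $(d-1)(r-n-1)\ge k+n+1$. Since $F,L\succeq0$,
$$
0<p^\top Wp=p^\top Fp\le\theta,\qquad s^\top Ws\ge s^\top Fs\ge\frac\theta d\|s\|^2 .
$$
Scale $s$ so that $s^\top Ws=p^\top Wp$. Then $\|s\|^2\le d$, and the pair $f=s+p$, $h=s-p$ solves the system and satisfies (4). ∎

### 3.2 Two problems with the same answers

**Theorem 3.1** *Let $n$ be an integer with $1\le n\le r-1$, and suppose that every matrix in $\mathcal W$ is $n$-splittable. If $\epsilon\le1/(dr^4)$, then $N(\mathcal W)\ge n/4$.*

**Proof:** Let $T=\lfloor(n-1)/4\rfloor$. Since $T+1\ge n/4$, it suffices to show that $T$ calls are not enough. Fix a method that makes at most $T$ calls. By adding idle calls we may assume that it makes exactly $T$. Choose a tangential unit vector $p_0$ and give the method
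$$
m=T+1,\qquad c=2\sqrt T\,\mathbf 1+p_0 .
$$
As the method runs, we construct orthonormal vectors $\eta_t\in\mathbb R^m$ and vectors $a_t\in\mathbb R^{dr}$. In the end we will have $B^\top\eta_t=a_t$. We also construct auxiliary vectors $f_t,h_t,p_t,v_t$, starting from $h_0=-p_0$ and $v_0=\mathbf 1$.

*Answering call $t$.* Let the call have data $W,g,w$. A missing vector is taken to be zero, and a missing $W$ is taken to be any member of $\mathcal W$. Choose a unit vector $\eta_t$, orthogonal to its predecessors, with $w\in\operatorname{span}(\eta_1,\dots,\eta_t)$. Consider the equations
$$
\begin{aligned}
f,\ h&\perp v_0,\dots,v_{t-1},\\
h&\perp g,\ Wh_{t-1},\ Wa_1,\dots,Wa_{t-1},\\
f&\perp p_0,\dots,p_{t-1}.
\end{aligned} \tag{5}
$$
There are $2t+(t+1)+t=4t+1\le n$ of them. Let $(f_t,h_t)$ be a solution satisfying (4), and set
$$
a_t=h_{t-1}+f_t,\qquad p_t=\Pi f_t,\qquad s_t=f_t+h_t .
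$$
We choose the sign of the pair so that $s_t^\top(s_1+\dots+s_{t-1})\le0$.

By (4) and the last line of (5), the vectors $p_0,\dots,p_t$ are orthonormal. Also $\Pi h_t=-p_t$, and hence
$$
\Pi a_t=p_t-p_{t-1}. \tag{6}
$$
In particular $a_1,\dots,a_t$ are linearly independent. We answer according to the kind of the call.

- (a) Return $\sum_{l\le t}(a_l^\top g)\eta_l$, and put $v_t=g$.
- (b) Return $\sum_{l\le t}(\eta_l^\top w)a_l$, and put $v_t=0$.
- (c) Find the unique $u=\sum_{l\le t}y_la_l$ with $a_l^\top(Wu-g)=\eta_l^\top w$ for all $l\le t$. Return $y=\sum_{l\le t}y_l\eta_l$ and $u$, and put $v_t=Wu-g$.

The second line of (5), together with $h_t^\top Wf_t=0$, makes $h_t$ orthogonal to $g$ and to $Wa_1,\dots,Wa_t$. Thus in all three cases
$$
h_t\perp v_t. \tag{7}
$$

*Completing the matrix.* After the last call, choose $\eta_{T+1}$ to complete the orthonormal basis. Choose a tangential unit vector $p_{T+1}$ orthogonal to $p_0,\dots,p_T$ and $v_1,\dots,v_T$. It exists because $2T+1<r\le(d-1)r$. Define two matrices by the formula $\sum_{l=1}^{T+1}\eta_la_l^\top$:
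$$
B\quad\text{with}\quad a_{T+1}=h_T,\qquad\qquad B'\quad\text{with}\quad a_{T+1}=p_{T+1}.
$$
By (6), the tangential parts of $a_1,\dots,a_{T+1}$ are independent in both cases, so both matrices have full row rank. The first line of (5), together with (7) and $h_0\perp v_0$, gives in both cases
$$
a_l\perp v_t\qquad\text{for }0\le t<l\le T+1. \tag{8}
$$

All the answers are correct for both matrices. For kind (a) this follows from (8), and for kind (b) from the choice of $\eta_t$. For kind (c) we have $B^\top y=u$ and
$$
B(Wu-g)=\sum_{l=1}^{T+1}(a_l^\top v_t)\eta_l=\sum_{l\le t}(\eta_l^\top w)\eta_l=w,
$$
and likewise for $B'$. Being deterministic, the method reports the same objective value on $(B,c)$ and on $(B',c)$.

*The value of the first problem.* Put $\Gamma=2r\sqrt{dT}$. By (8) with $t=0$, every residual $z$ of either problem satisfies
$$
\mathbf 1^\top z/\sqrt d=\mathbf 1^\top c/\sqrt d=\Gamma. \tag{9}
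$$
For the matrix $B$ take $y=-\sum_l\eta_l$. Its residual is the radial vector
$$
z=c+\sum_{l=1}^{T+1}a_l=2\sqrt T\,\mathbf 1+\sum_{t=1}^Ts_t .
$$
Our choice of signs gives $\|\sum_ts_t\|^2\le\sum_t\|s_t\|^2\le4dT$. Each entry of a radial vector is repeated $d$ times, so the entries of $\sum_ts_t$ have modulus at most $2\sqrt T$. Therefore $z\ge0$ and $\|z_i\|=\mathbf 1^\top z_i/\sqrt d$. By (9) the optimal value is at most $\Gamma$.

*The value of the second problem.* Let $p=p_0+\dots+p_T$. By (6) and the choice of $p_{T+1}$ we have $B'p=0$. So every residual $z$ satisfies $p^\top z=p^\top c=1$, and hence $\|\Pi z\|^2\ge1/(T+1)$. The triangle inequality in the plane and (9) now give
$$
\sum_i\|z_i\|=\sum_i\sqrt{\frac{(\mathbf 1^\top z_i)^2}{d}+\|(\Pi z)_i\|^2}\ \ge\ \sqrt{\Gamma^2+\Big(\sum_i\|(\Pi z)_i\|\Big)^2}\ \ge\ \sqrt{\Gamma^2+\frac1{T+1}} .
$$

*Conclusion.* If the method is correct on both problems, then $(1+\epsilon)^2\Gamma^2\ge\Gamma^2+1/(T+1)$. This implies
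$$
1\le3\epsilon\,\Gamma^2(T+1)=12\,\epsilon\,dr^2\,T(T+1).
$$
But $T\le(r-2)/4$ gives $T(T+1)<r^2/16$, so the right side is less than $3/4$. This is a contradiction. ∎

### 3.3 The bounds in terms of rank

**Theorem 3.2** *Let $d\ge2$ and $\epsilon\le1/(dr^4)$. For every $k\ge0$,*
$$
N(\mathcal D_k)\ \ge\ N(\mathcal S_k)\ \ge\ \frac{r-k-1}{4},\qquad\qquad N(\mathcal P_k)\ \ge\ \frac{(d-1)r-k}{4d}-\frac12 .
$$

**Proof:** For $\mathcal S_k$ use Lemma 3.1 and Theorem 3.1 with $n=r-k-1$. For $\mathcal P_k$ use Lemma 3.2 and Theorem 3.1 with $n=\lfloor((d-1)r-k)/d\rfloor-1$. If $n<1$, the corresponding bound is trivial. ∎

#### Comparison with the Q method and traditional methods

1. The theorem makes no assumption on neighborhoods, step lengths or feasibility of iterates. It also covers a method that truncates the correction and uses the result as a preconditioner, provided each application of the preconditioner is counted.
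2. The Woodbury formula simulates a call with weights in $\mathcal D_k$ by $O(k+1)$ calls with diagonal weights. A linear lower bound for diagonal weights would thus give only $\Omega(r/(k+1))$, which is a constant at $k=r/2$. We obtain $r-k$ because the $k$ equations in Lemma 3.1 are needed for one call only. Later calls see just the vector $v_t$.
3. For $d\ge4$, a nonnegative diagonal with a positive semidefinite correction of rank $2r$ requires at least $r/16-1/2$ calls. So the negative term that appears in implementations such as [6] cannot be avoided at this rank without losing the square root bound.

## 4 Methods with a Smaller Rank

We now show how close Theorem 3.2 is to the truth. The methods of this section economize on calls, and we make no claim about their other arithmetic.

### 4.1 The Newton systems

Both methods are built on the short-step barrier method [12, 16]. We need it in the following form, which is proved in Appendix A.

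**Lemma 4.1** *After one call with $W=I$, problem (1) can be solved to relative accuracy $\epsilon$ by approximately solving $K=O(\sqrt r\log(r/\epsilon))$ successive systems $BWB^\top y^*=Bg$, with no other access to $B$. They have the following properties.*

i. *It suffices to supply $y$ and $B^\top y$ with $\|B^\top(y-y^*)\|_W\le\frac1{20}\|B^\top y^*\|_W$.*

ii. *$W=\operatorname{Diag}(W_1,\dots,W_r)$, where $W_i=\rho_i(I-\theta_iq_iq_i^\top)$ with $\rho_i>0$, $\|q_i\|=1$ and $0\le\theta_i<1$. In the first system $\theta_i\le2/9$.*

iii. *Consecutive matrices $W,W'$ satisfy $(1+\delta_i)^{-1}W_i\preceq W_i'\preceq(1+\delta_i)W_i$, where $\delta_i\ge0$ and $\sum_i\delta_i^2\le1$.*

Since $W_i=\rho_i(1-\theta_i)I+\rho_i\theta_i(I-q_iq_i^\top)$, these weights lie in both $\mathcal D_r$ and $\mathcal P_{(d-1)r}$. This gives the known endpoint bounds
$$
N(\mathcal D_r),\ N(\mathcal P_{(d-1)r})=O(\sqrt r\log(r/\epsilon)). \tag{10}
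$$

### 4.2 Paying once for the missing rank

For the class $\mathcal S_k$ the missing rank can be paid for at the start of the run. The device is deflation of a known subspace, as in Nicolaides [13]. We use the freedom it leaves to cancel rows of the off-diagonal submatrix.

**Theorem 4.1** *For $0\le k\le r$ we have $N(\mathcal S_k)\le d(r-k)+O(\sqrt r\log(r/\epsilon))$.*

**Proof:** Let $j=r-k$. By (10) we may assume $j\ge1$. If $m\le dj$, read all of $B$. Otherwise read $dj$ of its rows. The resulting matrix has $dj$ independent columns, and at least $j$ of them occupy the same position within their blocks. Let $S$ be the set of all $r$ coordinates in that position, and let $S'$ be its complement. Let $E$ be the $j\times dr$ matrix that selects these $j$ coordinates. By combining the known rows we find $Y$ and $U=B^\top Y$ with $EU=I$.

We show that from now on any system $BWB^\top y^*=Bg$ with $W\succ0$ takes a single call with weights in $\mathcal S_k$. Let $P$ and $P'$ be the coordinate projections onto $S$ and $S'$, and put
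$$
W_0=W-WU(U^\top WU)^{-1}U^\top W,\qquad C=\alpha E-\alpha^{-1}EW_0P',\qquad\widetilde W=W_0+C^\top C .
$$
Take $\alpha$ so large that $CU=\alpha I-\alpha^{-1}EW_0P'U$ is invertible. The matrix $W_0$ is positive semidefinite and its kernel is the range of $U$, so $\widetilde W\succ0$. Moreover,
$$
P\widetilde WP'=(P-E^\top E)W_0P'
$$
has rank at most $r-j=k$. Hence $\widetilde W\in\mathcal S_k$.

Since $W_0U=0$ and $CU$ is invertible, every $x$ satisfies
$$
\min_\xi\|x+U\xi\|_W^2=x^\top W_0x=\min_\xi\|x+U\xi\|_{\widetilde W}^2 . \tag{11}
$$
Let $\bar g=W^{-1}g$, so that $y^*$ minimizes $\|B^\top y-\bar g\|_W$. One call gives the minimizer $\tilde y$ of $\|B^\top y-\bar g\|_{\widetilde W}$, and also $B^\top\tilde y$. The range of $U$ lies in the range of $B^\top$. So by (11) the two minima are equal, and
$$
y^*=\tilde y+Y\xi,\qquad B^\top y^*=B^\top\tilde y+U\xi,
$$
where $\xi$ minimizes $\|B^\top\tilde y-\bar g+U\xi\|_W$. Finding $\xi$ needs no call. Lemma 4.1 completes the proof. ∎

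### 4.3 A modified method for diagonal plus low rank weights

The matrix $\widetilde W$ above need not be in $\mathcal D_k$. For that class, using the Woodbury formula at every iteration multiplies (10) by $O(r-k+1)$. For fixed $d$ we reduce this factor to its square root. The method keeps a relaxation that is tightened by each call, in the manner of Kelley [9]. The count uses the slow change of the weights, as in Karmarkar's partial updating [8].

**Theorem 4.2** *For $0\le k\le r$ we have $N(\mathcal D_k)=O\big(d\sqrt{r(r-k+1)}\,\log(r/\epsilon)\big)$.*

**Proof:** Again assume $j=r-k\ge1$. Write $u_J$ for the first $j$ blocks of $u$. Vectors and matrices on these blocks are extended by zeros when needed. For a system $(W,g)$ of Lemma 4.1, let
$$
D=\operatorname{Diag}(D_1,\dots,D_j),\qquad D_i=2\rho_iI-W_i .
$$
Then $\rho_iI\preceq D_i\preceq2\rho_iI$ and $W+D\in\mathcal D_k$.

Let $\mathcal L$ be the range of $B^\top$. For a subspace $\mathcal M\supseteq\mathcal L$ and $\xi\in\mathbb R^{dj}$, define
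$$
\phi_{\mathcal M}(\xi)=\min_{u\in\mathcal M}\Big\{\tfrac12\|u\|_W^2+\tfrac12\|u_J-\xi\|_D^2-g^\top u\Big\}.
$$
This is a quadratic function of $\xi$, and its Hessian $H_{\mathcal M}\succ0$ is given by
$$
\xi^\top H_{\mathcal M}\xi=\min_{u\in\mathcal M}\big\{\|u\|_W^2+\|u_J-\xi\|_D^2\big\}. \tag{12}
$$
Both $\phi_{\mathcal M}$ and $H_{\mathcal M}$ can only increase when $\mathcal M$ shrinks.

To *probe* $\xi$ is to make the call $(W+D,\ g+D\xi,\ 0)$. It returns the minimizer $u=B^\top y$ in the definition of $\phi_{\mathcal L}(\xi)$. The vector $v=(W+D)u-g-D\xi$ is orthogonal to $\mathcal L$. To *cut* is to replace $\mathcal M$ by $\mathcal M\cap v^\perp$. After the cut $u$ is optimal over $\mathcal M$ as well, so $\phi_{\mathcal M}(\xi)=\phi_{\mathcal L}(\xi)$.

The method begins with $\mathcal M=\mathbb R^{dr}$ and carries $\mathcal M$ from each system to the next.

> **Algorithm 1** (one Newton system)
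>
> 1. Probe $0$ and cut.
> 2. Compute the minimizer $\xi$ of $\phi_{\mathcal M}$, set $\alpha=\frac12\xi^\top H_{\mathcal M}\xi$, and probe $\xi$.
> 3. If $\phi_{\mathcal L}(\xi)-\phi_{\mathcal M}(\xi)\le\alpha/400$, return the $y$ and $u$ of this probe. Otherwise cut and go to step 2.

*Accuracy.* Let $u^*=B^\top y^*$, so that $\min\phi_{\mathcal L}=-\frac12\|u^*\|_W^2$. At the return, put $e=\phi_{\mathcal L}(\xi)-\min\phi_{\mathcal L}$ and $e_0=\phi_{\mathcal L}(0)-\min\phi_{\mathcal L}$. Since $\phi_{\mathcal M}(\xi)\le\min\phi_{\mathcal L}$, we have $e\le\alpha/400$. Since $\phi_{\mathcal L}(0)=\phi_{\mathcal M}(0)=\phi_{\mathcal M}(\xi)+\alpha$, we have $e_0-e\ge399\alpha/400$. Using also $\phi_{\mathcal L}(0)\le0$, we get
$$
\tfrac12\|u-u^*\|_W^2\le e\le\frac{e_0}{400}\le\frac1{800}\|u^*\|_W^2 .
$$
This is the accuracy required in Lemma 4.1(i).

*Progress at a failed test.* Let
$$
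\Psi=\log\det H_{\mathcal L}-\log\det H_{\mathcal M}\ge0 .
$$
No cut increases $\Psi$. After step 1, the nonnegative quadratic $\phi_{\mathcal L}-\phi_{\mathcal M}$ vanishes at $0$, so it equals $\frac12\xi^\top(H_{\mathcal L}-H_{\mathcal M})\xi$. A cut in step 3 therefore multiplies $\xi^\top H_{\mathcal M}\xi$ by more than $401/400$. As $H_{\mathcal M}$ increases in the semidefinite order, $\Psi$ falls by at least $\log(401/400)$.

*Initial value.* In the first system $D_i\preceq3W_i$. Then (12) gives $\frac16D\preceq H_{\mathcal M}\preceq H_{\mathcal L}\preceq D$, so $\Psi\le dj\log6$.

*Change between systems.* Let primes denote the next system. The number $\rho_i$ is the largest eigenvalue of $W_i$. So Lemma 4.1(iii) gives $\rho_i'\le(1+\delta_i)\rho_i$ and $W_i'\succeq W_i-\delta_i\rho_iI$, and hence $D_i'\preceq(1+3\delta_i)D_i$. With $Z=\operatorname{Diag}(W,D)$ we obtain
$$
Z'\preceq Z^{1/2}(I+\Delta)Z^{1/2},
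$$
where $\Delta$ is diagonal with blocks $\delta_iI$ and $3\delta_iI$. Thus $\operatorname{tr}\Delta^2\le10d$.

Fix a subspace and write $H$ for its matrix in (12). Let $X$ be the linear map $\xi\mapsto(u;\,u_J-\xi)$, where $u$ is the minimizer in (12). Then $H=X^\top ZX$ and $H'\preceq X^\top Z'X$. The matrix $G=Z^{1/2}XH^{-1}X^\top Z^{1/2}$ is an orthogonal projection of rank $dj$. Consequently,
$$
\log\det H'-\log\det H\le\operatorname{tr}(H^{-1}H')-dj\le\operatorname{tr}(G\Delta)\le d\sqrt{10j}.
$$
The same holds with the two systems exchanged. Applying this to $\mathcal L$ and to $\mathcal M$ shows that $\Psi$ grows by at most $2d\sqrt{10j}$ between systems.

The total number of failed tests is therefore $O(dj+Kd\sqrt j)$. Each accounts for one call, and there are at most $2K+1$ other calls. Since $j\le\sqrt{rj}$, the bound follows. ∎

Combining Theorems 3.2, 4.1 and 4.2 with (3) and (10) gives the following.

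**Corollary 4.1** *Fix $d\ge2$ and $0<\delta\le1$. Let $\epsilon=1/(dr^4)$ and let $r\to\infty$.*

i. *If $k\le(1-\delta)r$, then $N(\mathcal D_k)=\Theta(r)$, whereas $N(\mathcal D_r)=O(\sqrt r\log r)$.*

ii. *If $k\le(1-\delta)(d-1)r$, then $N(\mathcal P_k)=\Theta(r)$, whereas $N(\mathcal P_{(d-1)r})=O(\sqrt r\log r)$.*

iii. *If $k\le r-\sqrt r\log r$, then $N(\mathcal S_k)=\Theta(r-k)$.*

iv. *For $k=k(r)\le r$, we have $N(\mathcal D_k)=O(r^a)$ for some $a<1$ if and only if $r-k=O(r^b)$ for some $b<1$.*

## 5 Conclusions

Among deterministic black-box methods, the rank $2r$ of the Q method can be halved but not reduced much further. At the accuracy of Corollary 4.1, keeping $O(\sqrt r\log r)$ calls requires rank $r-O(\sqrt r\log r)$, even for cones of dimension three.

Three questions remain. First, for $\mathcal D_k$ with $r-k=o(r)$ and fixed $d$, our bounds leave a gap between $r-k$ and about $\sqrt{r(r-k)}$. Second, our hard problems are built in response to the calls, so the proof says nothing about randomized methods, such as the sampling method of [10]. Third, our hard matrices are in general dense. The bounds do not apply to a method that inspects and exploits a known structure, such as the topology of a Steiner tree.

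## A Appendix: Analysis of the Path-Following Method

We use standard facts from [12, Chapter 4]. The function $-\log(\tau^2-\|z\|^2)$ is a self-concordant barrier for $\mathcal Q_{d+1}$ with parameter $2$. Hence
$$
b(\tau,y)=-\sum_i\log(\tau_i^2-\|z_i\|^2),\qquad z=c-B^\top y,
$$
is one for (2) with parameter $2r$. The *local norm* is the norm defined by the Hessian of the barrier. The *decrement* $\lambda$ is the dual local norm of the gradient of $\mu^{-1}\sum_i\tau_i+b$. The facts are these.

- (F1) For any self-concordant barrier, a step of local norm $a<1$ stays in the interior. The new Hessian lies between $(1-a)^2$ and $(1-a)^{-2}$ times the old one.
- (F2) The dual local norm of $\nabla b$ is at most $\sqrt{2r}$.
- (F3) If $\lambda<1$, then $\sum_i\tau_i-\Phi^*\le\mu\big(2r+\lambda(\lambda+\sqrt{2r})/(1-\lambda)\big)$. For $\lambda\le1/4$ this is at most $3r\mu$.

**Proof of Lemma 4.1:** One call gives the least squares point $y^0$ and its residual $z^0$. We have $Bz^0=0$ and $\|z^0\|\le\Phi^*$. If $z^0=0$ we are done. Otherwise put
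$$
\beta=3\|z^0\|,\qquad\tau_i=\sqrt{\beta^2+\|z_i^0\|^2},\qquad\mu=\beta/2 .
$$
The gradient with respect to $y$ is a multiple of $Bz^0$, so it vanishes. The derivative with respect to $\tau_i$ is $2(\beta-\tau_i)/\beta^2$, of modulus at most $\|z_i^0\|^2/\beta^3$. By (F1), a step of local norm one has $|\Delta\tau_i|\le\tau_i\le2\beta$. Hence $\lambda\le2\|z^0\|^2/\beta^2=2/9$.

Now suppose that $\lambda\le1/4$ at the current point. Minimizing the quadratic Newton model over $\Delta\tau$ leaves a system $BWB^\top y^*=Bg$ for the step in $y$. Here $g$ is determined by $\tau,z,\mu$, and the blocks of $W$ are the Schur complements of the Hessians of the individual barriers:
$$
W_i=\frac{2}{\tau_i^2-\|z_i\|^2}\Big(I-\frac{2z_iz_i^\top}{\tau_i^2+\|z_i\|^2}\Big).
$$
This proves (ii), since initially $\theta_i\le2\|z_i^0\|^2/\beta^2\le2/9$.

Given an approximate solution as in (i), choose $\Delta\tau$ to minimize the model. The resulting step differs from the Newton step by $\|B^\top(y-y^*)\|_W$ in the local norm. Since $\|B^\top y^*\|_W\le\lambda$, this error is at most $1/80$, and the step has local norm $a\le21/80$. Integrating (F1) along the step bounds the error in the linearization of the gradient by $a^2/(1-a)$, in the old dual local norm. So the new decrement is at most
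$$
\frac1{1-a}\Big(\frac{a^2}{1-a}+\frac1{80}\Big)<0.15 .
$$

Next divide $\mu$ by $1+\gamma$, where $\gamma=1/(20\sqrt r)$. By (F2) the decrement is then at most $0.15(1+\gamma)+\gamma\sqrt{2r}<1/4$, and the step can be repeated. After $O(\sqrt r\log(r/\epsilon))$ steps we have $3r\mu\le\epsilon\|z^0\|$. Then (F3) shows that the current point has objective value at most $\sum_i\tau_i\le(1+\epsilon)\Phi^*$. The residual is updated from the supplied vectors $B^\top y$, so this value is known.

Finally, let $a_i$ be the local norm of a step in cone $i$, so that $\sum_ia_i^2=a^2$. Apply (F1) to each cone. The inequalities pass to Schur complements, giving (iii) with
$$
\delta_i=(1-a_i)^{-2}-1\le3.2\,a_i,\qquad\sum_i\delta_i^2\le(3.2\cdot21/80)^2<1 .\qquad∎
$$
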